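# Measure for Measure: Removing Hidden Confounding by Intervening on When to Look

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinicians act on the state of a patient, while the record holds only sparse and noisy readings of that state. Methods for estimating the effect of treatment timing, such as Earliest Disagreement Q-Evaluation (EDQ), assume this confounding away. We show that in continuous time the effect can be identified nonetheless, by intervening on the timing of the readings as well. The naive value of the policy "treat as prescribed, and take extra readings at rate $K$" converges to the causal value as $K\to\infty$. The hidden state needs no model, the noise law may be unknown, and the clinician may react to every reading.

For finite hidden Markov chains we also let reading times depend on the hidden state, and give a necessary and sufficient condition for identification. When it holds, the minimax error from $n$ patients is $\exp(-\Theta(\sqrt{\log n}))$. For two states we determine it up to a constant factor. Keeping only the first few readings in each cell of a time grid destroys identification, however fine the grid.

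## 1 Introduction

Wald et al. (2025) model a medical record as a decision point process and introduce EDQ, which evaluates interventions on when events occur. Their causal graph allows one hidden process to drive measurements and outcomes, and another to drive treatments. No hidden process may do both.

The excluded case is common. A vital sign evolves continuously and the clinician responds to it, but the record contains only a few noisy readings. These readings are not valid proxies in the usual sense, because the clinician sees them and responds to their noise too.

The decision point process suggests a way out. Readings are events, so their timing is also open to intervention. *What happens if we evaluate a policy that measures infinitely often?* Under that policy the clinician would know nothing that the record does not. Discrete time with one reading per step offers no such policy. In continuous time, every finite reading rate overlaps with the observed one.

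We prove three results.

- **Identification (Theorem 1).** Adding hypothetical readings to the target policy removes the confounding bias in the limit. We assume no Markov property, completeness condition or known noise law.
- **Its exact reach and price (Theorem 2).** Consider a finite hidden chain whose state also affects how often readings are taken. The effect is identified throughout this class if and only if no state produces every type of reading at least as often as another state does. We bound the minimax error from both sides. For two states its order is $\sqrt{\log n}\,e^{-\sqrt{2\rho\log n}}$, where $\rho$ is an explicit log likelihood ratio.
- **Discretization (Theorem 3).** Keeping the first few readings in each cell of width $h$ leaves an ambiguity of order at least $h$, even with infinite data.

Sections 2 and 3 give the model and results, Section 4 discusses earlier work, and Appendix A contains the proofs.

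## 2 Off-Policy Evaluation with Confounded Decision Point Processes

### 2.1 Problem Definition

**Definition 1.** A patient is a random element $\omega$. For every finite set $a\subset(0,T]$ of treatment times, $\omega$ determines a hidden path $U^a$ and a recorded path $Z^a$. Both are càdlàg with values in Polish spaces and jointly measurable in $(a,\omega)$. Their restrictions to $[0,t]$ depend on $a$ only through $a\cap[0,t]$. We write $U,Z$ for the paths under the realized treatments $N^a$.

A reading at time $t$ returns a value in a Polish space, drawn from a kernel $F(U_t,\cdot)$ using fresh noise. The trajectory $\mathcal H$ consists of $Z$, the treatment times, and the times $N^x$ and values of the readings. The outcome is $Y=Y(\mathcal H)\in[0,1]$.

The path $Z$ holds rewards and any exactly recorded covariates. Treatments may change the hidden state at once. Readings affect the patient only through treatments.

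**Policies.** An intensity is a nonnegative measurable function of time and the strict past. For an intensity $\lambda$ of a counting process $N^e$, put

$$\mathcal E^e_t(\lambda)=\exp\Big(-\int_0^t(\lambda_s-1)\,ds\Big)\prod_{s\le t:\ \Delta N^e_s=1}\lambda_s .$$

Under a reference law $P_{\rm ref}$, the processes $N^a,N^x$ are unit Poisson processes, independent of each other and of $\omega$. The observational and target laws are

$$dP_{\rm obs}=\mathcal E^a_T(\Lambda)\,\mathcal E^x_T(\lambda^x_{\rm obs})\,dP_{\rm ref},\qquad dP=\mathcal E^a_T(\lambda^a)\,\mathcal E^x_T(\lambda^x)\,dP_{\rm ref}.$$

We observe $\mathcal H$ under $P_{\rm obs}$ and want $V=\mathbb E_P[Y]$. The choice $\lambda^x=\lambda^x_{\rm obs}$ gives an intervention on treatment alone.

### 2.2 Assumptions in Place of Ignorability

**Assumption 1 (readings reflect the state).** The map $u\mapsto F(u,\cdot)$ is one-to-one.

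**Assumption 2 (timing and overlap).** All four intensities are at most $C$. The clinician's intensity $\Lambda\ge c>0$ may depend on the whole past of both $U$ and $\mathcal H$. The intensities $\lambda^x_{\rm obs}>0$, $\lambda^a$ and $\lambda^x$ depend only on the past of $\mathcal H$.

The kernel $F$ is unknown. Assumption 1 is much weaker than completeness: a continuous state $u\in(0,1)$ may be read through a single Bernoulli$(u)$ bit. Assumption 2 makes reading times ignorable and leaves treatment times confounded.

## 3 Identification by Intervening on Reading Times

The data reveal the apparent treatment intensity $\bar\lambda_t=\mathbb E_{\rm obs}[\Lambda_t\mid\mathcal H_{t-}]\in[c,C]$. The g-formula, which EDQ targets, replaces $\bar\lambda$ by $\lambda^a$. The causal intervention replaces $\Lambda$ by $\lambda^a$. In general the two give different answers.

### 3.1 The g-Formula with Extra Readings

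**Definition 2.** Label each observed reading *routine* (0) or *extra* (1) by an independent fair coin. Let $\mathcal H^0$ be the trajectory with the extra readings deleted. For $K\in\mathbb N$, define

$$V_K=\mathbb E_{\rm obs}\left[Y(\mathcal H^0)\ \frac{\mathcal E^a_T(\lambda^a)}{\mathcal E^a_T(\bar\lambda)}\cdot\frac{\mathcal E^0_T(\lambda^x)}{\mathcal E^0_T(\lambda^x_{\rm obs}/2)}\cdot\frac{\mathcal E^1_T(K)}{\mathcal E^1_T(\lambda^x_{\rm obs}/2)}\right].$$

Here $\lambda^a,\lambda^x$ are evaluated on $\mathcal H^0$, and $\bar\lambda,\lambda^x_{\rm obs}$ on $\mathcal H$.

Thus $V_K$ is the g-formula value of a policy that follows the target and also takes readings at rate $K$, which it never uses. It depends only on the law of the recorded data. It is an estimand of the kind EDQ is built for, with the taking of a reading regarded as a second type of treatment.

**Theorem 1.** *Under Assumptions 1 and 2, $V_K\to V$ as $K\to\infty$, uniformly over all clinician intensities $\Lambda$ with values in $[c,C]$. Consequently the observational law of $\mathcal H$ determines its law under $P$, and hence $\mathbb E_P[Y\mid\mathcal H_t]$.*

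**Why the bias vanishes.** Lemma 1 writes $V_K-V$ as an integral of conditional covariances, given the record, between $\Lambda_t$ and the patient's prognosis. Extra readings need not make $\Lambda_t$ easier to predict, since the clinician may react to them in any way. They do leave the prognosis under the target policy unchanged, and in the limit they reveal it. This is enough to remove the covariance.

### 3.2 Informative Reading Times and Sample Complexity

Theorem 1 relies on rare patients with many readings. We now measure what this costs, and let the hidden state affect reading times as well.

**Definition 3.** Fix $S\ge2$ hidden states, finitely many reading values $x$, known rates $\nu_u(x)>0$, and $0<c<C$. A *hidden Markov decision process* consists of unknown parameters $\theta=(p,G,M,y)$ and an unknown intensity $\Lambda$, as follows.

- The state starts from the law $p$ and jumps from $u$ to $v\ne u$ at rate $G_{uv}\in[c,C]$.
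- Readings with value $x$ occur at rate $\nu_{U_t}(x)$.
- Treatments occur at rate $\Lambda_t\in[c,C]$, an arbitrary function of the hidden and recorded past. Each treatment moves the state by the stochastic matrix $M$.
- At time $T$ we observe $Y\sim\text{Bernoulli}(y(U_T))$.

Fix any target $\lambda^a\le C$ that depends on the recorded past, and let $V(\theta)$ be its value. For $n$ independent trajectories, let

$$\mathcal R_n=\inf_{\hat V}\sup_{\theta,\Lambda}\mathbb E|\hat V-V(\theta)|.$$

Put $\rho_{uv}(x)=\log(\nu_u(x)/\nu_v(x))$ and $\sigma_v(x)=\max_z\rho_{zv}(x)$. Define

$$\rho=\min_{u\ne v}\max_x\rho_{uv}(x),\qquad \rho'=\min_{u\ne v}\ \max_{x:\,\rho_{uv}(x)>0}\frac{\rho_{uv}(x)^2}{\sigma_v(x)} .$$

The second constant is defined when $\rho>0$, and then $0<\rho'\le\rho$.

**Theorem 2.** *For every target policy:*

*(i) If $\rho\le0$, there are two models with the same observational law and different values.*

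*(ii) If $\rho>0$, the value is identified, and there is a constant $A$ such that for all large $n$,*

$$A^{-1}\sqrt{\log n}\ e^{-\sqrt{2\rho\log n}}\ \le\ \mathcal R_n\ \le\ A\sqrt{\log n}\ e^{-\sqrt{2\rho'\log n}} .$$

The bounds match whenever $\rho'=\rho$. This holds for every $\nu$ when $S=2$. It also holds for every $S$ under symmetric misclassification, where $\nu_u(x)$ takes one value for $x=u$ and a smaller one otherwise.

**An example.** A binary test reports whether a patient is sick with accuracy $q>1/2$, and sick patients are tested $\Gamma\ge1$ times as often as healthy ones. Then

$$\rho=\log\frac q{1-q}-\log\Gamma.$$

So a test with 90% accuracy identifies timing effects throughout the class exactly when $\Gamma<9$. Error $\varepsilon$ then requires $\log n\sim\log^2(1/\varepsilon)/(2\rho)$. The threshold and the exponent do not depend on the strength of confounding $C/c$.

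**Where the rate comes from.** A clinician can conceal a faster transition $u\to v$ by treating patients in state $v$ more often. For a change of size $\varepsilon$, this works until the posterior odds of $v$ against $u$ fall to order $\varepsilon$. A reading lowers these odds by a factor of at most $e^{\rho}$, while hidden transitions raise them between readings. Odds $\varepsilon$ therefore require a burst of about $\log(1/\varepsilon)/\rho$ readings with geometrically shrinking gaps. The rate is set by the probability of such a burst.

Subsampling on a grid removes these bursts.

**Theorem 3.** *Let $\rho>0$, $h\in(0,1]$ and $d\in\mathbb N$. Split time into cells of width $h$. Keep the first $d$ readings of each cell with their exact times, together with all treatments and $Y$. There are two models with the same law of the retained data whose values differ by at least $he^{-2d\rho}/A$, where $A$ does not depend on $h$ or $d$.*

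## 4 Related Work

**Causal inference in continuous time.** The identification results of Røysland et al. (2022), Rytgaard et al. (2022) and Ryalen et al. (2026) assume forms of no unmeasured confounding. So do EDQ and its generative successor (Wald et al., 2025, 2026). The closest problem to ours is that of Zhang et al. (2011), where confounders evolve continuously and are recorded at fixed visits. They use a structural model for the effect and further conditions on the process. Other routes use proportional hazards with time-constant frailty (Abbring and van den Berg, 2003), instruments (Pennig et al., 2026), or an observable latent dynamical system (Wendland et al., 2026). Theorem 1 instead uses randomness in the reading times.

**Interventions on monitoring.** The assumption that tests have no direct effect, and its use to pass between testing regimes, come from Robins et al. (2008). Liu et al. (2021) use it to gain efficiency when there is no unmeasured confounding. Here it serves to remove such confounding.

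**Proxies.** Kuroki and Pearl (2014) and Miao et al. (2018) identify effects from noisy measurements of a confounder. Tennenholtz et al. (2020) and Shi et al. (2022) give sequential versions. These results need a proxy whose noise does not affect treatment, together with rank or completeness conditions. In our model every reading may affect every later treatment.

**Sources of the techniques.** Using nearby random observation times to separate signal from noise is familiar from sparse functional data (Yao et al., 2005). Reliance on rare histories makes our results a form of identification at infinity, where slow rates are expected (Chamberlain, 1986; Khan and Tamer, 2010). Lemma 1 is a point-process version of the product formula for omitted-variable bias (Chernozhukov et al., 2022). We know of no earlier counterpart to the threshold or the rate in Theorem 2.

## 5 Limitations and Future Work

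Theorem 1 removes only confounding through a state that the readings reflect. It is a population statement, and we do not analyze the error of fitting $V_K$ with a neural network. Theorem 2 shows that no estimator has a uniform polynomial rate, even for two hidden states. Its upper bound uses known reading rates and a minimum-distance estimator. Its lower bound uses treatments that reset the hidden state, so faster rates may be possible when treatments are known to act gradually. The exact constant in the exponent remains open when $\rho'<\rho$.

## Appendix A: Proofs

### A.1 Notation and Standard Facts

The letter $A$ and the $O(\cdot)$ notation denote constants that may change from line to line. They depend only on $T,c,C$ and, for Theorems 2 and 3, on $S$, $\nu$ and the target policy. Distributions on states are row vectors, and $e_u$ is the $u$-th unit row vector. We put $|\nu|_u=\sum_x\nu_u(x)$ and $G_{uu}=-\sum_{v\ne u}G_{uv}$.

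We use two standard results.

- **Mecke's formula** (Last and Penrose, 2018, Theorem 4.1). If $N$ is a unit Poisson process on $(0,T]$, then $\mathbb E\sum_{t\in N}f(t,N)=\int_0^T\mathbb E f(t,N\cup\{t\})\,dt$ whenever $f\ge0$ or either side converges absolutely.
- **Lusin–Souslin** (Kechris, 1995, §15.A). A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse.

### A.2 Proof of Theorem 1

Work on one probability space carrying $\omega$, a unit Poisson process $N^a$, and unit Poisson streams of reading times numbered $0,1,2,\dots$, all independent. Each reading value is a function of $U_t$ and its own independent uniform variable. For a given $K$, stream 0 is routine and the union of streams $1,\dots,K$ is extra. Write $\mathbb E$ for expectation on this space.

Let $\mathcal O^K_t$ be generated by the labelled record on $[0,t)$. Let $\mathcal G^K_t$ be generated by this record and $U$ on $[0,t)$. Define

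$$\xi=Y(\mathcal H^0)\,\mathcal E^a_T(\lambda^a)\,\mathcal E^0_T(\lambda^x),\qquad W_t=\mathcal E^a_t(\Lambda)/\mathcal E^a_t(\bar\lambda),$$

where $\Lambda,\bar\lambda$ are evaluated using all readings in streams $0,\dots,K$. Let $\xi^{+t}$ be $\xi$ recomputed after adding a treatment at time $t$. Set

$$Q_t=\mathbb E[\xi\mid\mathcal G^0_t],\qquad Q_t^+=\mathbb E[\xi^{+t}\mid\mathcal G^0_t].$$

These two variables do not depend on $K$ or $\Lambda$. The variables $\xi,\xi^{+t},W_t$ are at most $A^{1+N^a_T+N^0_T}$. Their $L^2$ norms are therefore bounded uniformly in $t$, $K$ and $\Lambda$.

**Lemma 1.** *We have*

$$V_K-V=\int_0^T\mathbb E\Big[W_{t-}(\Lambda_t-\bar\lambda_t)\Big(\frac{Q_t^+}{\bar\lambda_t}-Q_t\Big)\Big]dt. \tag{1}$$

*Moreover, for almost every $t$ and all $g\in L^2(\mathcal O^K_t)$,*

$$\mathbb E[W_{t-}(\Lambda_t-\bar\lambda_t)\,g]=0. \tag{2}$$

*Proof.* With respect to the present law, the labelled observational law has density process

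$$\mathcal E^a_t(\Lambda)\ \mathcal E^0_t(\lambda^x_{\rm obs}/2)\ \mathcal E^1_t(\lambda^x_{\rm obs}/2)\,/\,\mathcal E^1_t(K). \tag{3}$$

Definition 2 then gives $V_K=\mathbb E[\xi W_T]$, while $V=\mathbb E\xi$. Along every path,

$$W_T-1=\int_0^T W_{t-}\Big(\frac{\Lambda_t}{\bar\lambda_t}-1\Big)dN^a_t-\int_0^TW_{t-}(\Lambda_t-\bar\lambda_t)\,dt .$$

Multiply by $\xi$ and apply Mecke's formula to $N^a$, conditionally on the other sources of randomness. Adding a treatment at $t$ does not change the strict past. This gives (1) with $\xi^{+t},\xi$ in place of $Q_t^+,Q_t$.

Now condition on $\mathcal G^K_t$. The extra readings before $t$ are functions of $U$ on $[0,t)$ and of noise independent of $(\xi,\xi^{+t},\mathcal G_t^0)$. So the two conditional expectations are $Q_t^+$ and $Q_t$, which proves (1).

By Assumption 2, $W_{t-}$ equals the density (3) at $t-$ times a positive $\mathcal O_t^K$-measurable factor $D$. The left side of (2) is therefore $\mathbb E_{\rm obs}[Dg(\Lambda_t-\bar\lambda_t)]$, with $Dg$ integrable. This vanishes by the definition of $\bar\lambda$, since the labels are independent coins. ∎

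**Lemma 2.** *If $Q\in L^2(\mathcal G^0_t)$, then $\mathbb E[Q\mid\mathcal O^K_t]\to Q$ in $L^2$.*

*Proof.* Enlarge $\mathcal O^K_t$ by the stream numbers of the extra readings. Given $\mathcal G^K_t$, these numbers are independent and uniform, so the conditional expectation does not change. The enlarged σ-fields increase with $K$. By martingale convergence, it suffices to show that $U$ on $[0,t)$ is measurable with respect to their limit, up to null sets.

Fix a rational $s<t$ and a set $B$ in a countable algebra generating the Borel sets of reading values. In each extra stream, count the readings in $(0,s]$ with value in $B$. Given $U$, these counts are i.i.d. with mean $\int_0^sF(U_r,B)\,dr$. By the law of large numbers, all these integrals are measurable with respect to the limit.

If two paths $U,U'$ have the same integrals, then $F(U_r,\cdot)=F(U'_r,\cdot)$ for almost every $r<t$. Assumption 1 and right continuity give $U=U'$ on $[0,t)$. By Lusin–Souslin, the path is a Borel function of the integrals. ∎

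*Proof of Theorem 1.* By (2), we may subtract from $Q_t$ and $Q_t^+$ in (1) their conditional expectations given $\mathcal O_t^K$. Cauchy–Schwarz then bounds the absolute value of the integrand by

$$A\Big(\big\|Q_t-\mathbb E[Q_t\mid\mathcal O^K_t]\big\|_2+\big\|Q^+_t-\mathbb E[Q^+_t\mid\mathcal O^K_t]\big\|_2\Big).$$

This is bounded and tends to zero by Lemma 2, so dominated convergence gives $V_K\to V$. The bound does not involve $\Lambda$. The argument therefore applies even when $\Lambda$ changes with $K$, which gives uniformity.

Finally, $\bar\lambda$ and $\lambda^x_{\rm obs}$ are intensities with respect to the recorded history, so the law of $\mathcal H$ determines every $V_K$. Letting $Y$ range over indicators identifies the law of $\mathcal H$ under $P$. ∎

### A.3 Lower Bounds: Theorems 2 and 3

Fix a pair $(u,v)$ attaining the minimum in the definition of $\rho$. Let $G^\varepsilon$ be $G$ with $G_{uv}$ increased by $\varepsilon$ and $G_{uu}$ decreased by $\varepsilon$.

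**Lemma 3.** *The value $V(\theta)$ is Lipschitz in $\theta$. Moreover, $\frac{d}{d\varepsilon}V(p,G^\varepsilon,M,y)|_{\varepsilon=0}\ne0$ at some $\theta$ for which $p$ is positive, all rows of $M$ equal one positive vector $m$, and all off-diagonal entries of $G$ lie in $(c,C)$.*

*Proof.* Consider the target process in which $p$ and the rows of $M$ are uniform and all jump rates equal 1. Then $V(\theta)$ is the expectation under this process of

$$y(U_T)\,Sp(U_0)\prod_{\text{treatments}}SM_{U_{t-}U_t}\prod_{\text{other jumps}}G_{U_{t-}U_t}\ \exp\int_0^T(G_{U_tU_t}+S-1)\,dt .$$

The numbers of treatments and jumps have all exponential moments. Hence this expectation is an entire function of the parameters, and it is Lipschitz on the compact convex parameter set.

Take $y=\mathbf 1_{\{v\}}$ and all rows of $M$ equal to $m$. If the derivative vanished for all $(p,m,G)$ as in the statement, analyticity would make it vanish for all distributions $p,m$ and all nonnegative rates. Now take $p=m=e_u$ and set every jump rate except $G_{uv}$ to zero. Then $V=0$ when $G_{uv}=0$ and $V>0$ when $G_{uv}>0$, a contradiction. ∎

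The *base model* has this $\theta$ and $\Lambda\equiv\mu=(c+C)/2$.

Suppose $\Lambda_t$ depends only on the current state and the record, and view it as a vector indexed by the state. Let $\alpha_t(z)$ be the joint density of $\mathcal H_t$ and the event $\{U_t=z\}$. The forward equations are

$$\alpha_0=p,\qquad \dot\alpha=\alpha\big(G-\operatorname{diag}(|\nu|+\Lambda_t)\big)\ \text{ between recorded events}. \tag{4}$$

A reading $x$ multiplies $\alpha$ by $\operatorname{diag}\nu(x)$, and a treatment multiplies it by $\operatorname{diag}(\Lambda_t)M$. The density of the data is $\alpha_Ty$ if $Y=1$, and $\alpha_T(1-y)$ otherwise.

Let $r_t=\alpha_t(v)/\alpha_t(u)$, computed in the base model. It is a function of the record.

**Lemma 4.** *For every sufficiently small $\eta>0$, there is a model whose value differs from the base value by at least $\eta/A$, and whose observational law is within total variation $P_{\rm base}(\inf_tr_t<\eta)$ of the base law.*

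*Proof.* Let $\varepsilon=\eta(C-c)/2$. Replace $G$ by $G^\varepsilon$ and $\Lambda$ by

$$\Lambda^\varepsilon_t(z)=\mu-\varepsilon\mathbf 1\{z=u\}+\frac{\varepsilon}{\max(r_{t-},\eta)}\mathbf 1\{z=v\}\ \in[c,C].$$

Lemma 3 gives the difference in value. On a record with $\inf r\ge\eta$, the base solution $\alpha$ satisfies

$$\alpha(G^\varepsilon-G)=\varepsilon\,\alpha(u)(e_v-e_u)=\alpha\operatorname{diag}(\Lambda^\varepsilon-\mu).$$

The two changes cancel in (4), and the updates at readings are unchanged. The entries of the displayed vector sum to zero and the rows of $M$ are equal, so the updates at treatments are unchanged too. The two models therefore have the same density on all such records. ∎

**Lemma 5.** *There is $r_0\in(0,1]$ with the following properties. If $\rho\le0$, then $r_t\ge r_0$ always. If $\rho>0$ and $\inf_t r_t<\eta\le r_0$, then for $J=\lfloor\log(r_0/\eta)/\rho\rfloor$ there are reading times $t_J<\dots<t_0$ with*

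$$\sum_{j=1}^Je^{-\rho j}(t_{j-1}-t_j)\le 2\eta/c. \tag{5}$$

*Proof.* Let $o=\sum_{z\ne u,v}\alpha(z)$. Between events,

$$\dot\alpha(v)\ge c(\alpha(u)+o)-A\alpha(v),\qquad \dot\alpha(u)\le C(\alpha(v)+o).$$

Consequently

$$\dot r\ge c+\frac{o}{\alpha(u)}(c-Cr)-Ar-Cr^2 .$$

Choose $r_0$ so small that $\dot r\ge c/2$ whenever $r\le r_0$, and so that $r_0\le\min\{p(v)/p(u),\,m(v)/m(u)\}$. Then $r\ge r_0$ at time zero and after every treatment, and $r$ cannot cross $r_0$ downward between events. A reading multiplies $r$ by at least $e^{-\rho}$. This proves the first claim.

For the second, let $t_0$ be the first time at which $r<\eta$. It is a reading time. Suppose $t_j$ is a reading time with $j<J$ and $r_{t_j}<\eta e^{\rho j}$. Then $r_{t_j-}\le e^\rho r_{t_j}<r_0$. So the preceding recorded event exists and is a reading, at a time $t_{j+1}$, and $r<r_0$ on $[t_{j+1},t_j)$. Therefore

$$r_{t_{j+1}}+\tfrac c2(t_j-t_{j+1})\le e^\rho r_{t_j},$$

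which continues the induction. Multiply by $e^{-\rho(j+1)}$ and sum over $j<J$ to obtain (5). ∎

*Proof of Theorem 2(i).* Apply Lemmas 4 and 5 with a small $\eta\le r_0$. ∎

*Proof of the lower bound in Theorem 2(ii).* The reading times can be realized as a subset of a Poisson process of rate $\bar\nu=\max_z|\nu|_z$. The gaps satisfying (5) form a simplex. Bounding the probability by the expected number of such tuples gives

$$P_{\rm base}(\inf r<\eta)\le T\,\bar\nu^{J+1}\,\frac{(2\eta/c)^J\,e^{\rho J(J+1)/2}}{J!}.$$

With $L=\log(1/\eta)$ we have $J=L/\rho+O(1)$. The logarithm of the right side is thus

$$-\frac{L^2+2L\log L}{2\rho}+O(L).$$

Put $\ell=\sqrt{2\rho\log n}$ and $L=\ell-\log\ell+b$. Then $L^2+2L\log L=\ell^2+2b\ell+o(\ell)$. For a large enough constant $b$ and all large $n$, the probability is at most $1/(2n)$.

The $n$-sample laws of the two models in Lemma 4 are then within total variation $1/2$. Under one of them, any estimator has expected error at least a quarter of the difference in values. That difference is at least $\eta/A=e^{-b}\ell e^{-\ell}/A$. ∎

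*Proof of Theorem 3.* Retained readings have rates $g_t\nu_{U_t}(x)$, where $g_t\in\{0,1\}$ is determined by the retained past. Compute $\alpha$ and $r$ from the retained record, with $g_t|\nu|$ in place of $|\nu|$ in (4). The proofs of Lemmas 4 and 5 apply unchanged, with a clinician who ignores the discarded readings.

Take $\eta=\eta_0he^{-2d\rho}$ for a small constant $\eta_0\le\min(r_0,c/2)$. Then $J\ge2d$ in Lemma 5. Any $2d+1$ retained readings meet at least three cells, so they span more than $h$. The left side of (5) would therefore exceed $he^{-2d\rho}\ge2\eta/c$. Hence $r\ge\eta$ always, and Lemma 4 gives the claim. ∎

### A.4 Upper Bound in Theorem 2

We construct a list of events, of bounded size, whose probabilities determine $\theta$ stably. The estimator matches these probabilities to their empirical frequencies.

A *test event* $E$ is determined by the record up to a stated end time $t$. Write $\Pr(E)$ for its observational probability, and put $\alpha_u(E)=P_{\rm obs}(E,\,U_t=u)$. Given a small $\delta$, we extend $E$ by one further window of time in three ways.

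- $Ex$: a window of length $\delta^2$ whose only recorded event is one reading with value $x$.
- $Ea$: a window of length $\delta$ whose only recorded event is one treatment.
- $E\varnothing$: a window of length $\delta$ with no recorded event.

For a word $w=x_1\cdots x_j$ of reading values, $Ew$ denotes the repeated extension and $\nu^w_u=\prod_i\nu_u(x_i)$. The empty word is allowed.

**Lemma 6.** *For words of bounded length,*

$$\alpha(Ew)=\delta^{2|w|}\big[\alpha(E)\operatorname{diag}(\nu^w)+O(\delta^2\Pr(E))\big]. \tag{6}$$

*There is also a vector $k(E)$ with $c\,\alpha(E)\le k(E)\le C\alpha(E)$ such that*

$$\begin{aligned}\alpha(Ea)&=\delta\,k(E)M+O(\delta^2\Pr(E)),\\ \alpha(E\varnothing)&=\alpha(E)+\delta\big[\alpha(E)(G-\operatorname{diag}|\nu|)-k(E)\big]+O(\delta^2\Pr(E)).\end{aligned} \tag{7}$$

*Proof.* Condition on the hidden and recorded past at the end time, with current state $u$. Consider a window of length $s$. Two or more events, hidden or recorded, occur in it with probability $O(s^2)$.

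Until the first event, $\Lambda$ follows a path determined by the past. Let $\hat\Lambda\in[c,C]$ be the average of this path over the window. Up to $O(s^2)$, a hidden jump to $z$, a reading $x$ and a treatment have probabilities $sG_{uz}$, $s\nu_u(x)$ and $s\hat\Lambda$, respectively.

Taking $s=\delta$ and $k_u(E)=\mathbb E_{\rm obs}[\hat\Lambda\,\mathbf 1_E\mathbf 1\{U_t=u\}]$ gives (7). Taking $s=\delta^2$ and iterating gives (6). ∎

Since $\rho>0$, the vectors $\nu_u$ are distinct. For each $u$, some product of $S-1$ affine functions equals 1 at $\nu_u$ and 0 at the other vectors. Expanding it gives coefficients $b_{u,w}$, indexed by words with $|w|<S$, such that $\sum_wb_{u,w}\nu_z^w=\mathbf 1\{z=u\}$. By (6),

$$\alpha_u(E)=\sum_wb_{u,w}\,\delta^{-2|w|}\Pr(Ew)+O(\delta^2\Pr(E)). \tag{8}$$

We also use that $P_{\rm obs}(U_t=u)\ge1/A$ for all $u$ and all $t\ge T/4$. Indeed, from any state at time $t-T/4$, the probability of reaching $u$ at time $t$ with no treatment and at most one jump is bounded below.

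**Lemma 7.** *For $u\ne v$ and $L\ge1$, there is a test event $B=B_{uv}$ ending before $T/2$ such that, in every model,*

$$\frac{\alpha_v(B)}{\alpha_u(B)}\le ALe^{-L},\qquad\frac{\Pr(B)}{\alpha_u(B)}\le e^{AL},\qquad\Pr(B)\ge e^{-L^2/(2\rho')-AL}.$$

*Proof.* Choose $x$ attaining the maximum for $(u,v)$ in the definition of $\rho'$. Put $\sigma=\sigma_v(x)$ and $J=\lceil L/\rho_{uv}(x)\rceil$. Let

$$t_i=T/2-(T/4)e^{-\sigma i},\qquad I_i=(t_{i-1},t_i].$$

Let $B$ be the event, ending at $t_J$, that in each of $I_1,\dots,I_J$ the only recorded event is one reading $x$. Write $\Pi=\prod_i|I_i|=e^{-\sigma J^2/2+O(J)}$.

On $B$ there is no treatment in $(t_0,t_J]$. As reference measure for the hidden path on this interval, take the chain with generator $G$ started from the law of $U_{t_0}$. For the reading times $s_i\in I_i$, take Lebesgue measure. The joint density is $\prod_i\nu_{U_{s_i}}(x)$ times a survival factor in $[1/A,1]$.

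Paths that stay in $u$ give

$$\alpha_u(B)\ge\Pi\,\nu_u(x)^J/A .$$

Since $\max_z\nu_z(x)=e^\sigma\nu_v(x)$, we also have $\Pr(B)\le\Pi\,e^{\sigma J}\nu_v(x)^J$.

A path ending in $v$ either never jumps or makes its last jump in some $I_i$. The latter has reference probability at most $SC|I_i|$, and its density is then at most $e^{\sigma i}\nu_v(x)^J$. The product $|I_i|e^{\sigma i}$ does not depend on $i$, so

$$\alpha_v(B)\le\Pi\,\nu_v(x)^J\Big(1+SC\sum_{i=1}^J|I_i|e^{\sigma i}\Big)\le AJ\,\Pi\,\nu_v(x)^J .$$

The three claims follow, using $\sigma J^2/2\le L^2/(2\rho')+O(L)$. ∎

The *base events* are the bursts $B_{uv}$ and the sure event with end time $0$, $T/2$ or $T-S\delta^2$. Given an integer $N$, define a list $\mathcal L$ as follows. For the last base event $B$, include $Bw$ and $Bw\cap\{Y=1\}$ for all $|w|<S$. For every other base event, include all its extensions by at most $N$ windows.

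**Lemma 8.** *There are constants $N,A_0$ such that the following holds for all large $L$, with $\delta=e^{-A_0L}$. Suppose two models, one marked by primes, satisfy*

$$|\Pr(E)-{\Pr}'(E)|\le\delta^{2N+2}\Pr(B) \tag{9}$$

*for every $E\in\mathcal L$ with base event $B$. Then $\|\theta-\theta'\|=O(Le^{-L})$.*

*Proof.* Write $\gamma=Le^{-L}$, and take $N\ge2S$ and $A_0\ge1$. Fix a base event $B$ other than the last, and a word with $|w|\le N-S$. By (9), ${\Pr}'(B)\le2\Pr(B)$. Equations (6), (8) and (9) give

$$\alpha(E)-\alpha'(E)=O\big(\delta^{2|w|+2}\Pr(B)\big)\quad\text{for }E=Bw,\ Bwa,\ Bw\varnothing. \tag{10}$$

Put $\beta^w=\delta^{-2|w|}\alpha(Bw)$ and $k^w=\delta^{-2|w|}k(Bw)$, and define $k'^w$ likewise. Subtract the identities (7) for the two models, use (10), and divide by $\delta^{2|w|+1}$. This yields

$$\beta^w(G-G')=k^w-k'^w+O(\delta\Pr(B)), \tag{11}$$

$$k^wM-k'^wM'=O(\delta\Pr(B)). \tag{12}$$

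*Jump rates.* Take $B=B_{uv}$. By Lemma 6 and (10), both $k^w_v$ and $k'^w_v$ are $O(\alpha_v(B)+\delta^2\Pr(B))$. Multiply coordinate $v$ of (11) by $b_{u,w}$ and sum over $w$. By (6),

$$\alpha_u(B)\,|G_{uv}-G'_{uv}|=O\big(\alpha_v(B)+\delta\Pr(B)\big).$$

For $A_0$ large enough, Lemma 7 gives $G-G'=O(\gamma)$.

*Treatment matrix.* Take the sure event ending at $T/2$. Now (11) gives $k^w-k'^w=O(\gamma)$, so (12) gives

$$k^w(M-M')=O(\gamma). \tag{13}$$

The vectors $k^w$ depend on the clinician, so we must show that (13) controls every direction.

The vectors $\log\nu_u$ are distinct. Choosing letter counts that avoid finitely many hyperplanes gives a word $w_*$ for which the numbers $\tau_u=\nu_u^{w_*}$ are distinct. Let $w_*^j$ be its $j$-fold repetition. For $j$ in any fixed bounded range and $\delta$ small enough,

$$A_1^{-1}\tau_u^j\le k_u^{w_*^j}\le A_1\tau_u^j,$$

where $A_1$ does not depend on the range.

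Let $f\ne0$ be a column of $M-M'$. For $u\ne v$ with $f_uf_v\ne0$, consider the ratio $\tau_u^j|f_u|/(\tau_v^j|f_v|)$. The number of integers $j$ for which it lies in $[1/(2SA_1^2),\,2SA_1^2]$ is bounded independently of $f$. Hence there is a constant $j_0$ such that some $0\le j\le j_0$ avoids this interval for all pairs.

For this $j$, one term of $\sum_uk_u^{w_*^j}f_u$ is at least twice the sum of the others in absolute value. Therefore

$$|k^{w_*^j}f|\ge\frac1{2A_1}\max_u\tau_u^j|f_u|\ge\|f\|_\infty/A .$$

Taking $N\ge S+j_0|w_*|$, equation (13) gives $M-M'=O(\gamma)$.

*Initial law and outcome.* Equation (10) at end time 0 gives $p-p'=O(\delta^2)$. For the last base event $B$, (6) and the boundedness of the rates give

$$\sum_wb_{u,w}\,\delta^{-2|w|}\Pr(Bw,\,Y=1)=\alpha_u(B)\,y(u)+O(\delta^2).$$

Also $\alpha_u(B)\ge1/A$, and $\alpha_u(B)-\alpha_u'(B)=O(\delta^2)$ by (8) and (9). Comparing the two models with (9) gives $y-y'=O(\delta^2)$. ∎

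*Proof of the upper bound in Theorem 2(ii).* Set $L=\sqrt{2\rho'\log n}-b$ and $\zeta^2=e^L/n$. By Lemma 7, for a large enough constant $b$ and all large $n$, every base event in every model satisfies

$$3\zeta\le\delta^{2N+2}\sqrt{\Pr(B)}. \tag{14}$$

Represent a model by the vector $(\sqrt{\Pr(E)})_{E\in\mathcal L}$, whose dimension is bounded. Choose finitely many models forming a $\zeta/4$-net of the class in the maximum norm. Let $\hat V$ be the value of the net model closest to the empirical vector.

For each event, the empirical frequency satisfies

$$\mathbb E\Big(\sqrt{\widehat\Pr(E)}-\sqrt{\Pr(E)}\Big)^2\le1/n.$$

So the empirical vector is within $\zeta/4$ of the true one, except with probability $O(1/(n\zeta^2))=O(e^{-L})$. When it is, the selected model is within $\zeta$ of the truth, and

$$|\Pr(E)-{\Pr}'(E)|\le\zeta\big(2\sqrt{\Pr(B)}+\zeta\big).$$

By (14), this implies (9). Lemmas 8 and 3 then give $|\hat V-V|=O(Le^{-L})$. Since the error never exceeds 1,

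$$\mathcal R_n=O(Le^{-L})=O\big(\sqrt{\log n}\ e^{-\sqrt{2\rho'\log n}}\big).\qquad∎$$
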